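# On the existence of equilibria in Nash games involving semilinear PDEs or the obstacle problem: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nash games are considered in which $N\ge2$ players control one elliptic state and evaluate it by integral functionals. We determine the state costs for which a pure equilibrium exists for all loads, linear control operators, bounded convex control sets and convex control costs. For the obstacle problem, with an obstacle of bounded Laplacian, there are exactly two classes: above the obstacle, the integrands are all non-decreasing and convex, or they are non-negative multiples of one integrand up to state-independent terms. For positive control operators, box constraints and submodular control costs exactly one further class appears, the non-increasing concave integrands. An analogous dichotomy is proved for monotone semilinear equations with $C^2$ non-linearities. In dimension $d\ge2$, the tracking game for the obstacle problem with unconstrained distributed controls has an equilibrium for all loads and Tikhonov parameters if and only if the observed targets lie below the obstacle, or coincide and carry proportional weights. Finally, an example answers a question of Hintermüller and Stengl on penalization.

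## 1 Introduction

Existence theory for Nash games governed by partial differential equations (PDEs) rests almost entirely on the convexity of the players' reduced problems. Convexity is available for linear state equations [HS13, HSK15, BH26], and for some smooth non-linear ones under restrictions on the size of the data [Rou07]. Hintermüller and Stengl [HS20] obtained it from order structure instead. If the solution operator is pointwise convex and the state costs are convex and isotone, then every player faces a convex problem. This covers concave semilinear equations and the variational inequality (VI) of the obstacle problem, but it excludes most tracking functionals.

Convexity is only a means to obtain equilibria, so one would like to know whether a better fixed point argument could remove these restrictions. We answer this question for games in which player $\nu\in\{1,\dots,N\}$ solves

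$$\text{minimize }\int_\Omega j_\nu(x,y)\,dx+J^2_\nu(u_\nu)\ \text{ over } u_\nu\in U^\nu_{ad},\quad\text{subject to } y=S\Big(f+\sum_{\mu=1}^N B_\mu u_\mu\Big).\tag{1}$$

The solution operator $S$ and the integrands $j_\nu$ are fixed. We ask when a pure equilibrium exists for every admissible choice of the remaining data, as specified in Definition 1.

For the obstacle problem the answer involves three classes of integrands, all considered above the obstacle:

- (I) all $j_\nu(x,\cdot)$ are non-decreasing and convex;
- (II) all $j_\nu(x,\cdot)$ are non-increasing and concave;
- (III) the $j_\nu$ are non-negative multiples of one integrand, up to terms independent of the state.

Equilibria always exist if and only if (I) or (III) holds. If the control operators, constraints and costs respect the order, they always exist if and only if (I), (II) or (III) holds (Theorem 13). Class (I) is that of [HS20]. Class (II) gives an existence theorem for non-convex games without any smallness assumption.

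For smooth monotone semilinear equations, existence for all data means that the reduced costs are all convex, or are non-negative multiples of one functional up to affine terms (Theorem 9). In particular, the concavity of the non-linearity assumed in [HS20] is necessary (Corollary 10).

The counterexamples behind these results use scalar controls. Theorem 15 shows that for $d\ge2$ the same classification governs the standard tracking game for the obstacle problem, where the controls are distributed and unconstrained and only the load and the Tikhonov parameters vary. There, equilibria can fail to exist for arbitrarily large Tikhonov parameters.

The three existence mechanisms are classical. They are due to Glicksberg [Gli52], to Topkis and Vives [Top79, Viv90], and to Monderer and Shapley [MS96]; see [KS15] for potentials in games with several leaders. Pang and Fukushima [PF05] gave a finite-dimensional game with two leaders and no equilibrium. For a single player, Christof and Hafemeyer [CH22] showed that non-affine solution operators lead to tracking problems with several solutions. The main contribution here is that, for the problems above, no other mechanism exists. We know of no earlier necessary and sufficient condition of this kind for PDE- or VI-constrained games.

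Section 2 fixes the setting. Sections 3 and 4 provide abstract sufficient and necessary conditions. In Section 5 these are applied to semilinear equations, to the obstacle problem and to tracking games, and the question left open in [HS20, Section 5.3] is answered.

## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be bounded, open and connected, and let $N\ge2$. The norm of $L^2$ is written $\|\cdot\|$, and $s^\pm:=\max(\pm s,0)$. For open $O\subset\Omega$, let $T_O:H^{-1}(O)\to H^1_0(O)$ be the inverse of $-\Delta$. If $q\ge2$ and $q>d/2$, then $T_O$ maps $L^q(O)$ boundedly into $L^\infty(O)\cap C(O)$. The same bound holds for $(-\Delta+m)^{-1}$ whenever $0\le m\in L^\infty$.

The operator $S:L^2(\Omega)\to H^1_0(\Omega)$, $w\mapsto y$, belongs to one of two problems. The first is

$$-\Delta y+\Phi(y)=w,\tag{SL}$$

with non-decreasing $\Phi\in C^2(\mathbb R)$. The second is

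$$y\in C,\qquad\langle-\Delta y-w,v-y\rangle\ge0\ \text{ for all } v\in C:=\{v\in H_0^1(\Omega):v\ge\psi\},\tag{VI}$$

where $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$, $\Delta\psi\in L^\infty(\Omega)$ and $\psi^+\in H^1_0(\Omega)$. The non-negative measure $\xi=-\Delta y-w$ is called the *multiplier* of (VI). In both cases $S$ is isotone and Lipschitz continuous for the norm of $H^{-1}(\Omega)$.

Throughout, $j=(j_1,\dots,j_N):\Omega\times\mathbb R\to\mathbb R^N$ is a Carathéodory function with $|j(x,s)|\le c(1+s^2)$. The *reduced state costs*

$$F(w)=(F_1(w),\dots,F_N(w)):=\int_\Omega j(x,S(w))\,dx$$

are then weakly continuous on bounded subsets of $L^2(\Omega)$.

**Definition 1.** The game (1) is *admissible* if $f\in L^2(\Omega)$ and, for every $\nu$,

- the control space is $U_\nu=L^2(X_\nu)$ for a finite measure space $X_\nu$, and $B_\nu\in\mathcal L(U_\nu,L^2(\Omega))$;
- $U_{ad}^\nu\subset U_\nu$ is non-empty, bounded, closed and convex;
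- $J^2_\nu:U_\nu\to\mathbb R$ is convex and continuous.

An admissible game is *ordered* if each $B_\nu$ is positive, each $U^\nu_{ad}$ is a box $\{\underline u_\nu\le u\le\overline u_\nu\}$, and each $J^2_\nu$ is submodular:

$$J_\nu^2(u\wedge v)+J^2_\nu(u\vee v)\le J^2_\nu(u)+J^2_\nu(v).$$

An admissible game is *elementary* if $U_\nu=\mathbb R$, $J^2_\nu(u)=\frac{\alpha_\nu}2u^2$ with $\alpha_\nu>0$, and $f$ and all $B_\nu1$ lie in $L^\infty(\Omega)$.

An *equilibrium* is a tuple of controls in which each $u_\nu$ is a global solution of (1), given the controls $u_{-\nu}$ of the other players.

For instance, distributed controls on subdomains, with box constraints and integral control costs, give an ordered game.

We collect some known facts; see [Rod87] for (i) and (ii), and [Mig76] for (iii).

**Lemma 2.** *Let $Z$ be the solution operator of (VI), or of the obstacle problem in $H^1_0(O)$ with the constraint $z\ge0$ on a closed ball $D\subset O$. Let $\xi$ be the multiplier at $w\in L^2$, and put $O=\Omega$ in the first case.*

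*(i) $|Z(w+h)-Z(w)|\le T_O|h|$ for all $h\in L^2$.*

*(ii) On every open set on which the obstacle is zero, $0\le\xi\le w^-$ (Lewy–Stampacchia inequality).*

*(iii) $Z:H^{-1}\to H^1_0$ is Hadamard directionally differentiable. The derivative $Z'(w;h)$ solves the VI with load $h$ on the critical cone*

$$\{z\in H^1_0(O):\ z\ge0\text{ quasi-everywhere on the contact set},\ \langle\xi,z\rangle=0\}.$$

**Theorem 3** (Dal Maso and Mosco [DMM87]). *Let $d\ge2$ and $0\le m\in L^\infty(\Omega)$. There are open sets $O_n\subset\Omega$ such that $T_{O_n}g\to(-\Delta+m)^{-1}g$ in $L^2(\Omega)$ for every $g\in L^2(\Omega)$.*

Vectors are ordered componentwise, and $Q:=\mathbb R^N_+\cup\mathbb R^N_-$. Thus $a\notin Q$ means that two components of $a$ have strictly opposite signs. A *positive line* is a set $\mathbb R\lambda$ with $0\ne\lambda\in\mathbb R^N_+$.

**Lemma 4.** *A convex cone $\Gamma\subset Q$ is contained in $\mathbb R^N_+$, in $\mathbb R^N_-$, or in a positive line.*

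*Proof.* Suppose that $\Gamma$ contains non-zero vectors $a\ge0$ and $a'\le0$. The segment between them lies in $Q$, so by connectedness it contains $0$. Hence any two such vectors are parallel. ∎

## 3 Sufficient Conditions for Existence

Besides convexity, two properties of the reduced costs will be relevant.

**Definition 5.** The family $F$ is *aligned* if

$$F_\nu(w)=\lambda_\nu F_0(w)+\int_\Omega q_\nu w\,dx+c_\nu,\qquad\nu=1,\dots,N,$$

where $\lambda_\nu\ge0$, $q_\nu\in L^2(\Omega)$, $c_\nu\in\mathbb R$, and $F_0$ is weakly continuous on bounded sets. It has *decreasing differences* if

$$F(w+h+h')+F(w)\le F(w+h)+F(w+h')\quad\text{for all } w\text{ and all } h,h'\ge0.\tag2$$

**Theorem 6.** *(i) If all $F_\nu$ are convex, or if $F$ is aligned, then every admissible game has an equilibrium.*

*(ii) If $F$ has decreasing differences, then every ordered game has an equilibrium.*

*Proof.* Write $Bu=\sum_\mu B_\mu u_\mu$ and $\mathcal J_\nu(u)=F_\nu(f+Bu)+J^2_\nu(u_\nu)$. The first term is weakly continuous on the admissible set, and the second is weakly lower semi-continuous. Hence the best reply maps have non-empty, weakly compact values and weakly closed graphs.

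ad (i): In the convex case these values are convex, and Glicksberg's fixed point theorem [Gli52] applies. In the aligned case put $\tilde J_\nu(u_\nu)=J^2_\nu(u_\nu)+\int q_\nu B_\nu u_\nu\,dx$. Let each player with $\lambda_\nu=0$ choose a minimizer of $\tilde J_\nu$. Minimizing

$$F_0(f+Bu)+\sum_{\lambda_\nu>0}\lambda_\nu^{-1}\tilde J_\nu(u_\nu)$$

jointly over the remaining controls then gives an equilibrium.

ad (ii): We follow the iteration of [Top79]. Let $u_{-\nu}\le u'_{-\nu}$ and $v,v'\in U^\nu_{ad}$. Apply (2) with

$$w=f+B(v\wedge v',u_{-\nu}),\quad h=B_\nu(v-v')^+,\quad h'=B_\nu(v'-v)^++\sum_{\mu\ne\nu}B_\mu(u'_\mu-u_\mu).$$

Together with the submodularity of $J_\nu^2$, this yields

$$\mathcal J_\nu(v\wedge v',u_{-\nu})+\mathcal J_\nu(v\vee v',u'_{-\nu})\le\mathcal J_\nu(v,u_{-\nu})+\mathcal J_\nu(v',u'_{-\nu}).$$

So if $v$ and $v'$ are best replies to $u_{-\nu}$ and $u'_{-\nu}$, then $v\vee v'$ is a best reply to $u'_{-\nu}$. It follows that a best reply with maximal integral is the greatest best reply, and that it depends isotonically on $u_{-\nu}$.

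Start from $(\overline u_1,\dots,\overline u_N)$ and iterate the greatest best replies. The resulting sequence is non-increasing and bounded from below, so it converges strongly. Its limit is an equilibrium, since the graphs are closed. ∎

## 4 Necessary Conditions for Existence

Existence of equilibria passes to limits of rescaled games. We use this to test $F$ against quadratic games on a square.

**Definition 7.** A function $H:[-1,1]^2\to\mathbb R^N$ is *realizable* if it is a uniform limit of functions

$$t\mapsto c\,F(f+t_1e_1+t_2e_2)+L(t),\tag3$$

where $c>0$, $f,e_1,e_2\in L^\infty(\Omega)$ and $L$ is affine. It is *positively realizable* if, in addition, $e_1,e_2\ge0$ can be chosen.

**Theorem 8.** *Let $\Gamma\subset\mathbb R^N$ be a convex cone containing $0$.*

*(i) Suppose that every ordered elementary game has an equilibrium, and that $a(t_1+t_2)^2$ is positively realizable for all $a\in\Gamma$. Then $\Gamma$ is contained in $\mathbb R^N_+$, in $\mathbb R^N_-$, or in a positive line.*

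*(ii) Suppose that every elementary game has an equilibrium, and that $a(t_1+t_2)^2+a'(t_1-t_2)^2$ is realizable for all $a,a'\in\Gamma$. Then $\Gamma$ is contained in $\mathbb R^N_+$ or in a positive line.*

*Proof.* *Step 1: Limit games.* Let $H$ be realizable, and positively realizable in case (i). Fix two players, numbered $1$ and $2$ for simplicity. We claim that the game in which player $\nu\in\{1,2\}$ chooses $t_\nu\in[-1,1]$ and pays $H_\nu(t)$ has an equilibrium.

Take an approximation (3) and add $\delta t_\nu^2$ to the cost of player $\nu$. Complete the square with the term of $L_\nu$ that is linear in $t_\nu$, and absorb the resulting translations of $t_1,t_2$ into $f$. Up to the factor $c$ and terms that a player cannot influence, this is an elementary game with $B_\mu=0$ for $\mu>2$. In case (i) it is ordered. It therefore has an equilibrium. As $\delta$ and the approximation error tend to zero, any cluster point of these equilibria is an equilibrium for $H$.

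*Step 2: $\Gamma\subset Q$.* Suppose that $a\in\Gamma$ satisfies $a_1<0<a_2$, and take $H=a(t_1+t_2)^2$. The only best reply of player 2 is $t_2=-t_1$. Player 1 then pays zero and gains by any deviation. This contradicts Step 1. Lemma 4 now proves (i).

*Step 3.* For (ii) it remains to exclude that $\Gamma\subset\mathbb R^N_-$ contains linearly independent vectors $a,a'$. The segment from $a$ to $-a'$ would avoid $0$ and hence leave $Q$. After rescaling $a,a'$ and renumbering the players, we would have

$$a_1<a'_1\le0,\qquad a_2'<a_2\le0.$$

Take $H=a(t_1+t_2)^2+a'(t_1-t_2)^2$. Both costs are strictly concave in the player's own variable, so all best replies are $\pm1$. At such points player 1 strictly prefers $t_1=t_2$, and player 2 strictly prefers $t_1=-t_2$. This again contradicts Step 1. ∎

## 5 Applications

### 5.1 Application to Semilinear Elliptic PDEs

Here the cones required in Theorem 8 come from the Hessian of $F$.

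**Theorem 9.** *Let $S$ be given by (SL). Assume that $j(x,\cdot)\in C^2$, and that $\partial_sj$ and $\partial^2_sj$ are bounded on bounded sets. The following statements are equivalent:*

*(i) Every admissible game has an equilibrium.*

*(ii) Every elementary game has an equilibrium.*

*(iii) All $F_\nu$ are convex, or $F$ is aligned.*

*Proof.* By Theorem 6, only (ii) ⇒ (iii) needs proof.

*Step 1.* Let $w\in L^\infty(\Omega)$ and $y=S(w)$. Define the $\mathbb R^N$-valued functions

$$p_w:=(-\Delta+\Phi'(y))^{-1}\partial_sj(\cdot,y),\qquad a_w:=\partial^2_sj(\cdot,y)-\Phi''(y)p_w .$$

By the implicit function theorem, $F$ is of class $C^2$ on finite-dimensional affine subspaces of $L^\infty(\Omega)$, and (cf. [Trö10, Chapter 4])

$$F'(w)e=\int p_we\,dx,\qquad F''(w)[e,e]=\int a_wz^2dx,\qquad z=(-\Delta+\Phi'(y))^{-1}e .$$

Every $z\in C_c^\infty(\Omega)$ arises from a bounded $e$. Taylor expansion therefore shows that $\int a_w(t_1z_1+t_2z_2)^2dx$ is realizable for $z_1,z_2\in C^\infty_c(\Omega)$. By density the same holds for $z_1,z_2\in L^2(\Omega)$.

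Given $0\le\rho,\rho'\in L^1(\Omega)$, take $z_{1,2}=\sqrt\rho\pm\operatorname{sign}(\sin nx_1)\sqrt{\rho'}$ and let $n\to\infty$. The mixed term vanishes in the limit. Hence Theorem 8(ii) applies to

$$\Gamma_w:=\Big\{\int a_w\rho\,dx:\ 0\le\rho\in L^1(\Omega)\Big\},$$

and every $\Gamma_w$ lies in $\mathbb R^N_+$ or in a positive line.

*Step 2.* Suppose that some $F_\nu$ is not convex. Then there are $w\in L^\infty(\Omega)$ and $\rho\ge0$ with $b:=\int a_w\rho\,dx\notin\mathbb R^N_+$. By Step 1, $b$ spans a positive line $\mathbb R\lambda$.

Fix $s\in\mathbb Q$ and a Lebesgue point $x_0$ of $\partial_s^2j(\cdot,s)$. Choose smooth cut-off functions $0\le\theta_n\le1$, supported in $B_{2/n}(x_0)$ and equal to one on $B_{1/n}(x_0)$. Put $y_n=y+\theta_n(s-y)$. Since $y\in C^1(\Omega)$ and $\Delta y$ is bounded, we have $y_n=S(w_n)$ with $w_n\in L^\infty(\Omega)$.

The $y_n$ are uniformly bounded and converge to $y$ almost everywhere, so $p_{w_n}\to p_w$ uniformly. Consequently $\int a_{w_n}\rho\,dx\to b$, and the mean of $a_{w_n}$ over $B_{1/n}(x_0)$ tends to $\partial^2_sj(x_0,s)-\Phi''(s)p_w(x_0)$. For large $n$ the cone $\Gamma_{w_n}$ is not contained in $\mathbb R^N_+$, so it lies in a line. The two limits are therefore parallel. By continuity in $s$,

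$$\partial^2_sj(x,s)-\Phi''(s)p_w(x)\in\mathbb R\lambda\quad\text{for a.e. } x\text{ and all } s .$$

*Step 3.* Let $\beta\in\mathbb R^N$ be orthogonal to $\lambda$, and put $q=\beta\cdot p_w$. By Step 2, $\beta\cdot\partial_sj(x,s)-\Phi'(s)q(x)$ does not depend on $s$. At $s=y(x)$ it equals $-\Delta q(x)$. Thus $q$ solves the adjoint equation of $\beta\cdot F$ at every bounded load. So $\beta\cdot F$ has constant derivative $q$ and is affine. Hence $F$ is aligned, with $F_0=\lambda\cdot F/|\lambda|^2$. ∎

We obtain a converse to [HS20, Example 8].

**Corollary 10.** *For (SL), all admissible games with non-decreasing convex integrands have an equilibrium if and only if $\Phi$ is concave.*

*Proof.* If $\Phi$ is concave, then $S$ is pointwise convex by the comparison argument of [HS20]. Hence all $F_\nu$ are convex, and Theorem 6 applies.

Conversely, let $\Phi''(s_0)>0$. Choose a state $y=S(w)\in C_c^\infty(\Omega)$ equal to $s_0$ on a ball $D$. Let $g_1,g_2$ be the characteristic functions of two disjoint balls in $D$. Put $j_\nu(x,s)=g_\nu(x)s$ for $\nu=1,2$, and $j_\nu=0$ otherwise.

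On $D$ we have $a_w=-\Phi''(s_0)p_w$. The first two components of $p_w$ are positive. They are not proportional on $D$, because $g_1$ and $g_2$ are not. So $\Gamma_w$ lies neither in $\mathbb R^N_+$ nor in a line. By Step 1 above, some elementary game has no equilibrium. ∎

### 5.2 Application to the Obstacle Problem

From now on $S$ is given by (VI). We first complement its pointwise convexity by a second inequality.

**Lemma 11.** *For $h,h'\ge0$ it holds that $S(w+h)+S(w+h')\le S(w)+S(w+h+h')$.*

*Proof.* Let $y_{00},y_{10},y_{01},y_{11}$ be the states for $w$, $w+h$, $w+h'$, $w+h+h'$, with multipliers indexed in the same way. Put $v=y_{10}+y_{01}-y_{00}-y_{11}$. Since $y_{01}\le y_{11}$, we have $v\le y_{10}-\psi$. Thus $y_{10}-v^+\in C$, which gives $\langle\xi_{10},v^+\rangle\le0$. By symmetry, $\langle\xi_{01},v^+\rangle\le0$. Therefore

$$\|\nabla v^+\|^2=\langle\xi_{10}+\xi_{01}-\xi_{00}-\xi_{11},v^+\rangle\le0.\qquad∎$$

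For the necessary conditions we need states that rest on the obstacle. For every open $\Omega_0\Subset\Omega$ there is

$$y_0\in C\cap L^\infty(\Omega)\quad\text{with}\quad\Delta y_0\in L^\infty(\Omega),\qquad y_0=\psi\text{ on }\Omega_0 .\tag4$$

Indeed, $\hat y=\|\Delta\psi\|_\infty T_\Omega1$ lies above $\psi$. One may take $y_0=\theta\psi+(1-\theta)\hat y$, where $\theta\in C^\infty_c(\Omega)$, $0\le\theta\le1$ and $\theta=1$ on $\Omega_0$.

Write $k(x,s):=j(x,\psi(x)+s)$ for $s\ge0$. For each $R\in\mathbb N$, the map $x\mapsto k(x,\cdot)\in C([0,R];\mathbb R^N)$ is bounded and Bochner measurable. Let $\Omega'$ be the set of common Lebesgue points of these maps. It has full measure.

The next lemma uses strong contact to cut the domain into independent cells, each with an explicit piecewise affine response.

**Lemma 12.** *Let $x_i\in\Omega'$, $\beta_i>0$ and $s_i\ge0$, and let $\ell_i:\mathbb R^2\to\mathbb R$ be affine, for $i=1,\dots,n$. Then*

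$$t\mapsto\sum_{i=1}^n\beta_i\,k\big(x_i,\,s_i+\ell_i(t)^+\big)\tag5$$

*is realizable. If all $\ell_i$ have non-negative slopes, it is positively realizable.*

*Proof.* Fix $\delta\in(0,\frac12)$ and let $E$ be the open unit ball. Choose a smooth radial $e\ge0$ supported in $\{1-\delta<|x|<1\}$. Normalize it so that $z=T_Ee$ equals one on $\{|x|\le1-\delta\}$; then $0\le z\le1$. Choose a smooth $0\le\zeta\le1$ that is supported in $\{|x|<1-\delta\}$ and equals one on $\{|x|\le1-2\delta\}$.

Pick vectors $b_i$ such that the balls $b_i+\beta_i^{1/d}E$ have disjoint closures. Let $\Omega_0\Subset\Omega$ contain all $x_i$. For small $r>0$, the balls $E_i=x_i+r(b_i+\beta_i^{1/d}E)$ have disjoint closures in $\Omega_0$. Let $z_i,\zeta_i$ be the rescaled copies of $z,\zeta$ on $E_i$, and let $e_i=-\Delta z_i$ on $E_i$. Extend all three by zero. With $y_0$ from (4) and $A_0=\Omega_0\setminus\bigcup_iE_i$, put

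$$w_M(t)=-\Delta y_0-M\mathbb 1_{A_0}+\sum_i\big(\ell_i(t)e_i-s_i\Delta\zeta_i\big),\qquad y(t)=y_0+\sum_i\big(s_i\zeta_i+\ell_i(t)^+z_i\big).$$

The function $y(t)$ belongs to $C_\infty:=\{v\in C:v=\psi\text{ a.e. on }A_0\}$. For $v\in C_\infty$, the restriction of $v-y(t)$ to $E_i$ lies in $H^1_0(E_i)$. Moreover, $y(t)=\psi$ on the support of $e_i$ whenever $\ell_i(t)<0$. Hence

$$\langle-\Delta y(t)-w_0(t),v-y(t)\rangle=\sum_i\ell_i(t)^-\int e_i(v-\psi)\,dx\ge0 .$$

So $y(t)$ minimizes $\mathcal E(v)=\frac12\|\nabla v\|^2-\int w_0(t)v\,dx$ over $C_\infty$.

On the other hand, $S(w_M(t))$ minimizes $\mathcal E(v)+M\int_{A_0}(v-\psi)\,dx$ over $C$. Comparison with $y(t)$ shows that these minimizers are bounded, and that their weak limits as $M\to\infty$ minimize $\mathcal E$ over $C_\infty$. Thus $S(w_M(t))\to y(t)$ in $L^2(\Omega)$. The convergence is uniform on $[-1,1]^2$, because the Lipschitz constant in $t$ does not depend on $M$.

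Consequently $t\mapsto r^{-d}|E|^{-1}\sum_i\int_{E_i}j(x,y(t))\,dx$ is realizable. As $r\to0$, the Lebesgue point property gives uniform convergence to

$$\sum_i\frac{\beta_i}{|E|}\int_Ek\big(x_i,s_i\zeta+\ell_i(t)^+z\big)\,dx .$$

As $\delta\to0$, this tends uniformly to (5). Finally, the coefficient of $t_\nu$ in $w_M(t)$ is $\sum_i(\partial_\nu\ell_i)e_i$. It is non-negative if the slopes are. ∎

We can now state the classification. It requires no differentiability of the integrands. Consider the following conditions, each for a.e. $x\in\Omega$:

- (I) every $j_\nu(x,\cdot)$ is non-decreasing and convex on $[\psi(x),\infty)$;
- (II) every $j_\nu(x,\cdot)$ is non-increasing and concave on $[\psi(x),\infty)$;
- (III) $j(x,s)-j(x,\psi(x))\in\mathbb R\lambda$ for all $s\ge\psi(x)$, with a positive line $\mathbb R\lambda$ independent of $x$.

**Theorem 13.** *Let $S$ be given by (VI), and let $j$ be a Carathéodory function with $|j(x,s)|\le c(1+s^2)$.*

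*(i) Every admissible game has an equilibrium if and only if (I) or (III) holds.*

*(ii) Every ordered game has an equilibrium if and only if (I), (II) or (III) holds.*

*In both parts, if the condition fails, the game without equilibrium can be chosen elementary.*

*Proof.* *Step 1: Sufficiency.* Under (I), all $F_\nu$ are convex, since $S$ is pointwise convex [HS20, Example 9]. Under (III), $F$ is aligned.

Under (II), use the notation of Lemma 11. Monotonicity and then concavity give, almost everywhere,

$$j(x,y_{11})+j(x,y_{00})\le j(x,y_{10}+y_{01}-y_{00})+j(x,y_{00})\le j(x,y_{10})+j(x,y_{01}).$$

So $F$ has decreasing differences. In each case Theorem 6 applies.

*Step 2: Necessity.* Let $\mathcal C$ be the uniform closure of the set of sums of a function (5) and an affine function. Let $\mathcal C_+$ be defined in the same way, with non-negative slopes in (5). Both are closed convex cones. By Lemma 12, their elements are realizable and positively realizable, respectively.

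Fix $x\in\Omega'$ and $0\le\rho\in C_c^\infty(0,\infty)$. The function $\kappa(\sigma)=\int\rho(s)k(x,s+\sigma)\,ds$ is smooth near $0$, with

$$\kappa'(0)=-\int\rho'(s)k(x,s)\,ds,\qquad\kappa''(0)=\int\rho''(s)k(x,s)\,ds.\tag6$$

Let $\ell=t_1\pm t_2$ and $\tau\in[-2,2]$. Approximation by Riemann sums shows that $\kappa(\varepsilon(\ell-\tau)^+)\in\mathcal C$. For small $\varepsilon>0$ also $\kappa(\varepsilon\ell)\in\mathcal C$, because $s+\varepsilon\ell=(s+\varepsilon\ell)^+$ for $s$ in the support of $\rho$.

Subtract affine terms, divide by $\varepsilon$ and $\varepsilon^2/2$ respectively, and let $\varepsilon\to0$. This gives

$$\kappa'(0)(\ell-\tau)^+\in\mathcal C,\qquad\kappa''(0)\,\ell^2\in\mathcal C .$$

Since $\int_{-2}^2(\ell-\tau)^+d\tau=\frac12(\ell+2)^2$, we obtain $\kappa'(0)\ell^2\in\mathcal C$ as well. For $\ell=t_1+t_2$, all these functions belong to $\mathcal C_+$.

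Let $\Gamma$ be the convex cone generated by all vectors (6), as $x$ and $\rho$ vary. We have verified the realizability hypotheses of both parts of Theorem 8 for $\Gamma$. The vectors (6) are the first and second distributional derivatives of $k(x,\cdot)$, tested with $\rho$. Hence the inclusions $\Gamma\subset\mathbb R^N_+$, $\Gamma\subset\mathbb R^N_-$ and $\Gamma\subset\mathbb R\lambda$ imply (I), (II) and (III), respectively. ∎

### 5.3 Application to Tracking Games with Distributed Controls

Let $\chi_\nu,y^d_\nu\in L^\infty(\Omega)$ with $\chi_\nu\ge0$. We consider the game

$$\text{minimize }\ \frac12\int_\Omega\chi_\nu(y-y_\nu^d)^2dx+\frac{\alpha_\nu}2\|u_\nu\|^2\ \text{ over } u_\nu\in L^2(\Omega),\qquad y=S\Big(f+\sum_\mu u_\mu\Big).\tag7$$

Neither control operators nor constraints are now at our disposal, so a different construction is needed. For $0\le s\in L^\infty(\Omega)$, define $g^s:\Omega\to\mathbb R^N$ by

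$$g^s_\nu=\chi_\nu(\psi+s-y^d_\nu).$$

**Lemma 14.** *Let $O\Subset\Omega$ be a smooth open set. Suppose that $(T_Og^s)(x_0)\notin Q$ for some $x_0\in O$ and some $s$. Then there are $\bar w,f'\in L^\infty(\Omega)$ and $\alpha_\nu>0$ such that (7), with load $\bar w+\varepsilon f'$ and parameters $\alpha_\nu/\varepsilon$, has no equilibrium for any sufficiently small $\varepsilon>0$.*

*Proof.* *Step 1: A reference state.* Number the players so that the first component of $(T_Og^s)(x_0)$ is negative and the second is positive. Choose a small closed ball $D\subset O$ centred at $x_0$. Choose $0\le\gamma\in C_c^\infty(\Omega)$ with $\{\gamma>0\}=O\setminus D$, close to $s$ in $L^q(O)$ for some finite $q>\max(2,d/2)$. By the uniform estimate for $T_O$, this can be done so that $g:=g^\gamma$ and $p:=T_Og$ satisfy

$$p_1<0<p_2\quad\text{on } D .$$

Take $y_0$ from (4) with $\overline O\subset\Omega_0$. Put $\bar y=y_0+\gamma$ and $\bar w=-\Delta\bar y-\mathbb 1_{\Omega_0\setminus O}$. Then $S(\bar w)=\bar y$, with multiplier $\mathbb 1_{\Omega_0\setminus O}$.

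The elements of the critical cone vanish a.e. on $\Omega_0\setminus O$. The cone is therefore the orthogonal sum of $\{z\in H^1_0(O):z\ge0\text{ on } D\}$ and a cone of functions vanishing on $O$. Let $Z$ be the solution operator of the VI on the first summand. Then $S'(\bar w;e)=Z(e|_O)$ on $O$, and outside $O$ the derivative does not depend on $e|_O$.

*Step 2: The limit game.* Fix $f'$ and $\alpha_\nu$. Suppose that equilibria $\varepsilon u^\varepsilon$ exist along a sequence $\varepsilon\to0$. Comparison with the zero control gives

$$\alpha_\nu\|u^\varepsilon_\nu\|^2\le c\Big(1+\varepsilon\sum_\mu\|u_\mu^\varepsilon\|\Big)\|u^\varepsilon_\nu\| .$$

So $u^\varepsilon$ is bounded. A subsequence converges weakly in $L^2$ and strongly in $H^{-1}$.

In the equilibrium inequalities, subtract the state cost at $\bar y$ and divide by $\varepsilon$. Lemma 2(iii) and weak lower semi-continuity allow passage to the limit. Considering only deviations supported in $O$, we obtain an equilibrium of the game

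$$\text{minimize }\int_Og_\nu Z(e)\,dx+\frac{\alpha_\nu}2\|u_\nu\|^2\ \text{ over } u_\nu\in L^2(O),\qquad e=f'+\sum_\mu u_\mu.\tag8$$

It remains to choose the data so that (8) has no equilibrium.

*Step 3: Choice of the data.* Write $Z(e)=T_O(e+\eta(e))$, where the multiplier $\eta(e)\ge0$ is supported in $D$. Put $v_\nu=u_\nu+p_\nu/\alpha_\nu$. Up to terms independent of $u_\nu$, the cost in (8) equals

$$\int_Dp_\nu\,d\eta(e)+\frac{\alpha_\nu}2\|v_\nu\|^2.\tag9$$

Let $\zeta\in C^\infty_c(O)$ equal one near $D$, and let $b=\frac1{4d}\min_Dp_2$. For small $\delta>0$, set $\alpha_2=1$ and $\alpha_\nu=1/\delta$ for $\nu\ne2$, and put

$$z_0=\zeta\,(b|x-x_0|^2-\delta),\qquad f'=-\Delta z_0+\sum_\nu p_\nu/\alpha_\nu ,$$

with $f'=0$ outside $O$. Then $e=-\Delta z_0+\sum_\nu v_\nu$. On $D$ we have $f'=p_2-2db+\mathcal O(\delta)\ge0$.

*Step 4: At an equilibrium of (8) the multiplier vanishes.* By Lemma 2(i), a deviation $h$ changes the state cost of player $\nu$ by at most $\int|h|\,T_O|g_\nu|\,dx$. Optimality therefore gives $\alpha_\nu|u_\nu|\le T_O|g_\nu|$ almost everywhere. Hence $\|v_\nu\|_\infty\le c/\alpha_\nu$, with $c$ independent of $\delta$.

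Player 2 could choose $v_2=-\delta\Delta\zeta-\sum_{\nu\ne2}v_\nu$. This makes the multiplier zero, and the cost (9) is then $\mathcal O(\delta^2)$. Since $p_2>0$ on $D$, the equilibrium satisfies $\|v_2\|=\mathcal O(\delta)$. By interpolation, $T_O\sum_\nu v_\nu\to0$ uniformly as $\delta\to0$. For small $\delta$ it follows that

$$Z(e)\ge z_0+T_O\sum_\nu v_\nu>0\quad\text{near }\partial D .$$

So $\eta=\eta(e)$ is supported in the interior of $D$, and Lemma 2(ii) gives $0\le\eta\le e^-$.

We now use an observation familiar from control problems with subharmonic obstacles (cf. [CW21]). If $|h|\le\eta$, then $Z(e+h)=Z(e)$. Optimality thus forces $u_\nu=0$ a.e. on $\{\eta>0\}$, for every $\nu$. On this set $e=f'\ge0$, so that $\eta\le e^-=0$. Hence $\eta=0$.

*Step 5: Contradiction.* The state $Z(e)=T_Oe$ is continuous. Let $A$ be its zero set in $D$.

If $A$ has capacity zero, then $Z'(e;\cdot)=T_O$ by Lemma 2(iii). The first-order conditions give $v_\nu=0$ for all $\nu$. So $Z(e)=z_0$, which is impossible since $z_0(x_0)<0$.

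If $A$ has positive capacity, then $Z'(e;1)=T_O1$ and $Z'(e;-1)=T_O(\eta'-1)$ for a measure $\eta'\ge0$ supported in $A$. This measure is non-zero, because $-T_O1<0$ on $A$. The directional derivatives of player 1's cost in the directions $1$ and $-1$ sum to

$$\int_Og_1T_O\eta'\,dx=\int_Ap_1\,d\eta'<0 .$$

So player 1 has a profitable deviation. ∎

**Theorem 15.** *Let $d\ge2$, and let $S$ be given by (VI). The game (7) has an equilibrium for every $f\in L^2(\Omega)$ and all $\alpha_1,\dots,\alpha_N>0$ if and only if one of the following conditions holds:*

*(a) For every $\nu$, $y^d_\nu\le\psi$ a.e. on $\{\chi_\nu>0\}$.*

*(b) There are $\lambda_\nu\ge0$ and $\chi,y^d\in L^\infty(\Omega)$, $\chi\ge0$, such that for every $\nu$, $\chi_\nu=\lambda_\nu\chi$ and $y^d_\nu=y^d$ a.e. on $\{\chi_\nu>0\}$.*

*If both fail, there are games without equilibrium in which all $\alpha_\nu$ are arbitrarily large, while $f$ stays in a bounded subset of $L^\infty(\Omega)$.*

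*Proof.* *Step 1: Sufficiency.* Under (a), each $F_\nu$ is convex, isotone and non-negative. Replacing $u_\nu$ by $u_\nu\wedge0$ does not increase the state cost. So every best reply to non-positive controls lies in

$$U^\nu_{ad}:=\big\{u\le0:\ \tfrac{\alpha_\nu}2\|u\|^2\le F_\nu(f)\big\}.$$

By Theorem 6 the game restricted to these sets has an equilibrium, and it is an equilibrium of (7). Under (b), the potential in the proof of Theorem 6 is coercive, and that argument applies directly.

*Step 2: Signs of $g^s$.* Assume that the hypothesis of Lemma 14 is never met. We show that (a) or (b) holds, which proves the remaining assertions.

Fix $s$ and write $g=g^s$. By assumption, $T_Og$ takes values in the closed set $Q$ for all smooth $O\Subset\Omega$. By exhaustion this extends to all open $O\subset\Omega$. By Theorem 3 and continuity, $(-\Delta+m)^{-1}g$ takes values in $Q$ at every point of $\Omega$, for all bounded $m\ge0$.

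Let $p^n=(-\Delta+n)^{-1}g$ for $n\in\mathbb N$. If $p^n$ has no zero, then $p^n\ge0$ or $p^n\le0$, since $\Omega$ is connected.

Suppose instead that $p^n(x_0)=0$. Let $G_n>0$ be the Green function of $-\Delta+n$. For $0\le\rho\in L^\infty(\Omega)$, the resolvent identity gives

$$-\int_\Omega G_n(x_0,x)\rho(x)p^n(x)\,dx=\lim_{\tau\searrow0}\frac1\tau\big((-\Delta+n+\tau\rho)^{-1}g\big)(x_0)\in Q .$$

These vectors form a convex cone whose closure contains every value of $-p^n$. By Lemma 4, either $p^n\ge0$, or $p^n\le0$, or $p^n$ takes values in a positive line.

In the last case $g=(-\Delta+n)p^n$ takes values in the same line. If this happens for no $n$, we use that $np^n\to g$ in $L^2$. We conclude:

$$\text{for every } s:\quad g^s\ge0,\quad\text{or } g^s\le0,\quad\text{or } g^s\text{ takes values in a positive line.}\tag{10}$$

*Step 3.* Suppose that (a) fails. Then $g^0_\nu<0$ on a set $E$ of positive measure, for some $\nu$. Split $E$ into four sets $E_1,\dots,E_4$ of positive measure. Let $s=0$ on $E_1$, and let $s$ be a constant on $E_2$ so large that $g_\nu^s>0$ there.

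Whatever $s$ is elsewhere, (10) forces $g^s$ to take values in a positive line $\mathbb R\lambda$. This line is determined by $g^0|_{E_1}$. Choosing first $s=0$ and then $s=1$ elsewhere shows that $g^0,g^1\in\mathbb R\lambda$ a.e. outside $E_1\cup E_2$.

Repeat the argument with $E_3,E_4$. The line is the same, since $g^0|_{E_3}$ takes non-zero values in $\mathbb R\lambda$. Hence $g^0,g^1\in\mathbb R\lambda$ a.e. in $\Omega$. So the vectors $(\chi_\nu)_\nu$ and $(\chi_\nu y^d_\nu)_\nu$ lie in $\mathbb R\lambda$ almost everywhere, which is (b). ∎

For example, let all $\chi_\nu=1$. If one target exceeds the obstacle on a set of positive measure, then any difference between the targets destroys existence for some load and some Tikhonov parameters.

### 5.4 Equilibria That Are Not Limits of Penalization

In the convex games of [HS20, Section 5.3], every equilibrium satisfies a first-order system with one capacitary measure $m_\nu$ per player [HS20, Lemma 33]. Limits of equilibria of the penalized games satisfy the stronger system in which all $m_\nu$ coincide [HS20, Lemma 34]. It was left open whether some equilibrium fails the stronger system. The following example shows that this happens.

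**Example 16.** Let $N=2$, $\psi=0$ and $f=T_\Omega1$. Both players have the cost $\int_\Omega y\,dx+\frac12\|u_\nu\|^2$, with $y=S(f+u_1+u_2)$. The constraints are $|u_\nu|\le M$, where $M>\|f\|_\infty$. For measurable $0\le\theta\le1$, put

$$u_1=-T_\Omega\theta,\qquad u_2=-T_\Omega(1-\theta).$$

The total load and the state are zero. Since $S(h)\ge\max(0,T_\Omega h)\ge\theta\,T_\Omega h$, a deviation $h$ costs player 1 at least

$$\int h\,T_\Omega\theta\,dx+\tfrac12\|u_1+h\|^2=\tfrac12\|u_1\|^2+\tfrac12\|h\|^2 .$$

The same computation applies to player 2. So every $\theta$ gives a strict equilibrium.

The bounds are inactive, so the stronger system requires $u_\nu=-p_\nu$ and $-\Delta p_\nu+mp_\nu=1$ with a common $m$. This equation has a unique solution. Hence $u_1=u_2$, that is, $\theta=\frac12$. All other members of this infinite-dimensional family violate the stronger system, and therefore are not limits of the penalization.

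## 6 Conclusion

For the obstacle problem and for smooth monotone semilinear equations, we have characterized the integral state costs that guarantee an equilibrium in every admissible game. Apart from games with a weighted potential, convexity is necessary. For the obstacle problem it is exactly the order-based condition of [HS20], and ordered games admit precisely one further class.

These results concern existence for all data, so an individual game outside these classes may still have an equilibrium. We have not classified ordered games for semilinear equations, nor the game (7) in dimension one.
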